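# CERTIFYING INFORMATION COMPOSITION FROM SAMPLES: FINITE DEPTH FIXES THE RATE FOR TWO VIEWS BUT NOT FOR THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem bounds the joint information loss of deterministically compressed views by $O(u^{1-2^{-d}})$, where $u$ bounds the local losses and $d\ge1$ is the failure depth of a known finite source. We ask how much of this guarantee can be certified from $n$ unlabeled samples, with coverage for every law on the product alphabet. For every two-view source of finite positive depth, the smallest certificate has order
$$u^{1-2^{1-d}}(u+1/n)^{2^{-d}}+\frac{\log n}{n}$$
for small $u$ and large $n$. Order $1/u$ samples are therefore necessary and sufficient to certify the known-source rate. This settles a certificate question left open with that theorem. The upper bound holds for any number of views, but the classification fails for three. At zero budget, three-view sources of depth one realize $(\log n)/n$ and $n^{-\rho}$ for every rational $\rho\in[1/2,1)$, and no other order. Deciding whether the order is $n^{-1/2}$ is complete for the existential theory of the reals, although depth is computable in polynomial time.

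## 1 INTRODUCTION

Suppose we are handed one encoder per view and a sample of unlabeled observations. We want to report a number that bounds the joint information loss of every task whose local losses are small. The number must be correct with high probability, whichever source produced the sample. How small can it be?

For a known source, Anonymous (2026), cited below as SR, answers this through an integer called the failure depth. For a sampled source, SR proves a lower bound of order $(\log n)/n$ on one example and leaves achievability open. Its stability theorem gives an upper bound with sampling term $(\log n)/\sqrt n$.

We close this gap for every two-view source of finite positive depth. At zero budget, the order is $n^{-1/2}$ at depth one and $(\log n)/n$ at every larger finite depth. At positive budgets, a further term couples the budget to the sample size. It arises because an undetectable change of the source can pay for the first step of a failure chain.

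A third view changes the problem. One uncertain mass can then enter two equations with different coefficients, while the remaining view fixes its posterior. We use this to encode rank-one constraints in the sampling error. Every rational exponent in $[1/2,1)$ appears at depth one. Unless $\mathrm P=\exists\mathbb R$, no polynomial-time algorithm can determine the rate.

## 2 RELATED WORK AND COMPARISON OF BOUNDS

Xu & Chen (2012) give conditions under which locally sufficient statistics are jointly sufficient. SR quantifies this implication over all tasks and is the closest earlier work. We take from it the depth, the quadratic comparison for entropy gaps, the anchored chains, and the known-source witnesses.

SR's Theorem 7, applied at total-variation radius $n^{-1/2}$, gives a certificate of order $u^{1-2^{-d}}+(\log n)/\sqrt n$. Its equation (22) gives the lower order $(\log n)/n$ for its eight-atom source. These bounds place the number of samples needed to certify order $u^{3/4}$ on that source between $u^{-3/4}\log(1/u)$ and $u^{-3/2}\log^2(1/u)$. We show that the answer is $1/u$.

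Reducing a statistical rate to a Hellinger modulus is classical (Donoho & Liu, 1991). Our contribution is to evaluate the modulus. The upper proof iterates the error bound of Hoffman (1952), and its repeated square roots follow the pattern of Sturm (2000) and SR.

The contrast between two and three views recalls the universality of three-way transportation polytopes (De Loera & Onn, 2006). That theorem encodes linear programs. Here we encode polynomial systems and must also preserve the order of their approximate solutions. The hardness reduction starts from a theorem of Schaefer (2013).

## 3 CERTIFICATE MODEL AND FAILURE DEPTH

Fix a finite alphabet $\Omega=\mathcal X_1\times\dots\times\mathcal X_v$ and deterministic encoders $X_i\mapsto Z_i$. A task is a kernel from $\Omega$ to a finite label set. For a law $\nu$ on $\Omega$, put
$$\delta_\nu=\sum_i I_\nu(Y;X_i\mid Z_i),\qquad \Delta_\nu=I_\nu(Y;X\mid Z),\qquad F(\nu,u)=\sup\{\Delta_\nu:\delta_\nu\le u\},$$
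with the supremum over tasks.

Fix $0<\beta<1/2$. A statistic $\widehat F_n$ of $n$ independent source samples is **valid** at budget $u$ if
$$P_\nu\{\widehat F_n\ge F(\nu,u)\}\ge1-\beta\quad\text{for every law $\nu$ on }\Omega. \tag{1}$$
The optimal certificate size at a source $\mu$ is
$$r_n(u)=\inf\{r:\text{ some valid }\widehat F_n\text{ has }P_\mu\{\widehat F_n\le r\}\ge1-\beta\}. \tag{2}$$

Let $S$ be the support of $\mu$. The fibers in $S$ of $X_i$, $Z_i$, and $Z=(Z_1,\dots,Z_v)$ are the fine, coarse, and joint cells. Throughout, every raw value has positive $\mu$-probability and some joint cell has at least two atoms. A **hole** is a tuple outside $S$ that has the same $Z$-value as an atom of $S$.

We recall SR's invariant. Write $\langle f\rangle_D$ for the $\mu$-mean of $f$ on $D$. A state $T$ is a nonempty union of joint cells. The map $A_T$ has a row $\langle f\rangle_D-\langle f\rangle_C$ for each coarse cell $C\subseteq T$ and each of its fine cells $D$. The state is **exact** if every vector in $\ker A_T$ is constant on each joint cell of $T$.

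An exact state has an edge to every proper nonempty zero set of a nonnegative vector in $\ker A_T$. The depth $d(T)$ is the distance from $T$ to a nonexact state, possibly infinite. Put $A=A_S$ and $d=d(S)$. At depth zero, $F(\mu,0)>0$ and $r_n(0)$ does not tend to zero.

Implied constants may depend on $\mu$, the encoders, and $\beta$. Rate statements hold uniformly for $0\le u\le u_0$ and $n\ge n_0$, where $u_0>0$ and $n_0$ depend on the same data.

## 4 SHARP CERTIFICATE RATES FOR TWO VIEWS

With the convention $u^0=1$, define
$$\Psi_d(u,n)=u^{1-2^{1-d}}\Big(u+\frac1n\Big)^{2^{-d}}+\frac{\log n}n,\qquad \Psi_\infty(u,n)=u+\frac{\log n}n. \tag{3}$$

**Theorem 1 (any number of views).** If $1\le d\le\infty$, then $r_n(u)\lesssim\Psi_d(u,n)$. If there is a hole, then $r_n(u)\gtrsim(\log n)/n$. Every source of finite positive depth has a hole.

One statistic attains the upper bound without knowing $\mu$ or $d$. It maximizes $F(\cdot,u)$ over a Hellinger ball around the empirical law. Appendices A and B give the proof.

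**Theorem 2 (two-view classification).** Let $v=2$. If $1\le d<\infty$, or if $d=\infty$ and there is a hole, then
$$r_n(u)\asymp\Psi_d(u,n). \tag{4}$$
In particular, at finite positive depth, $r_n(u)=O(u^{1-2^{-d}})$ as $u\downarrow0$ exactly when $nu$ stays bounded away from zero.

For $d\ge2$, the lower proof inserts a witness of depth $d-1$ at scale $n^{-1/2}$. Each inserted mass meets at most one coarse cell discarded by the first edge of the chain. Giving it that cell's posterior creates no loss there. Depth one also needs a circulation argument on the graph of fine cells. Appendix C contains both arguments.

## 5 THE EIGHT-ATOM SYSTEM REVISITED

SR's depth-two source has atoms $1,\dots,8$ with weights $(1,1,1,1,1,2,\frac72,\frac72)$. With bars separating fine cells, its coarse cells are
$$\text{view 1: }\{1,2,7\mid6,8\},\ \{3\mid4\mid5\};\qquad \text{view 2: }\{1,4\mid2,3\},\ \{5\mid6\},\ \{7\mid8\}.$$
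Theorem 2 gives three regimes.

| Local budget | Order of $r_n(u)$ |
|---|---|
| $u\le n^{-3/2}\log^2n$ | $(\log n)/n$ |
| $n^{-3/2}\log^2n\le u\le1/n$ | $u^{1/2}n^{-1/4}$ |
| $1/n\le u\le u_0$ | $u^{3/4}$ |

The middle regime has a short witness. Take the binary posterior $(et,0,e,e,e,e,1,1)$ and change the weight of atom 7 to
$$\frac{11(2-et)}{4(1-e)}-2=\frac72+O(e).$$
Only the cell $\{1,4\mid2,3\}$ then has local loss. For small $e,t$, we get $\delta\asymp et^2$ and $\Delta\asymp et$. Choosing $e\asymp n^{-1/2}$ and $t\asymp\sqrt{u/e}$ gives the stated order.

A posterior floor only restricts the tasks, so our certificate remains valid under one. SR's lower bound (22) is therefore tight in order for every fixed floor below one. This answers the question in its Appendix H.

## 6 THREE VIEWS: REALIZABILITY AND COMPUTATION

**Theorem 3 (all zero-budget rates).** For any number of views and $d\ge1$, either $r_n(0)\lesssim(\log n)/n$, or $d=1$ and $r_n(0)\asymp n^{-\rho}$ for a rational $\rho\in[1/2,1)$. Conversely, for all integers $0\le p<k$, there is a rational three-view source of depth one, with $O(k)$ atoms, for which
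$$r_n(0)\asymp n^{-(1+p/k)/2}. \tag{5}$$

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of integer polynomial equations and inequalities. It contains NP.

**Theorem 4 (complexity of the rate).** Given explicitly listed rational masses and partitions with $d\ge1$, deciding whether $r_n(0)\asymp n^{-1/2}$ is $\exists\mathbb R$-complete. It remains hard for three views and depth one, under the promise that the order is either $n^{-1/2}$ or $(\log n)/n$.

Both constructions start with a linear space of matrices and a family of rank-one constraints. Appendix D builds a source whose certificate rate measures how large a linear form can be on their approximate intersection. Hankel matrices give (5), and symmetric matrices give the hardness result.

## 7 LIMITATIONS

The constants are not uniform over sources. Our lower bounds use posteriors near zero, and several use tuples outside $S$. A posterior floor or a known support can therefore change the rates. We do not classify positive budgets for three or more views, or give an efficient way to evaluate the optimal certificate.

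## A FROM CERTIFICATES TO SCALAR PROFILES

### A.1 Notation and standard estimates

Unmarked norms are maximum norms, and $E(e)=e^2\log(1/e)$. For a nonnegative vector $a$, put
$$\operatorname{osc}a=\max a-\min a,\qquad \chi(a)=(\operatorname{osc}a)^2/\max a,\qquad\chi(0)=0.$$
The function $\chi$ is Lipschitz and homogeneous of degree one. It satisfies $\chi(a)\le\operatorname{osc}a$, and $\chi(1-a)\le\chi(a)$ when $a\le1/2$. Define
$$Q(f)=\sum_{J\text{ joint}}\chi(f|_J),\qquad L_T(f)=\sum_{C\subseteq T\text{ coarse}}\chi\big((\langle f\rangle_D)_{D\subseteq C}\big).$$

For a weighted mean $\bar a>0$, the quantity $a_j\log(a_j/\bar a)-a_j+\bar a$ lies between $(a_j-\bar a)^2/(2\max a)$ and $(a_j-\bar a)^2/\bar a$. When the weights are bounded below, the Jensen gap of $t\log t$ is therefore comparable to $\chi(a)$.

Write $f_y(x)=P(y\mid x)$. For sources near $\mu$ with support $S$, it follows that $\Delta\asymp\sum_yQ(f_y)$. For any source near $\mu$, the loss $\delta$ is comparable to the sum, over labels and coarse cells, of $\chi$ applied to the fine-cell posteriors.

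We use three further facts.

1. At most $|\Omega|+2$ labels are needed to realize any attainable pair $(\delta,\Delta)$. Both losses are averages of functions of $P(X\mid Y=y)$ with a fixed barycenter, so Carathéodory's theorem applies (SR, Appendix K.4).
2. With this many labels, changing the joint law by $O(e^2)$ in total variation changes $\Delta$ by $O(E(e))$. This is continuity of entropy.
3. Hoffman's bound states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining constraints.

### A.2 The Hellinger modulus

Let $\mathsf H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$, so that $\mathsf H^2/2\le\mathrm{TV}\le\mathsf H$. Put
$$W(u,e)=\sup\{F(\nu,u):\mathsf H(\mu,\nu)\le e\}.$$

**Lemma A.1.** There are $c,K>0$ with $W(u,c/\sqrt n)\le r_n(u)\le W(u,K/\sqrt n)$.

*Proof.* The empirical law satisfies $\mathbb E_\nu\mathsf H^2(\widehat\nu,\nu)\le|\Omega|/n$. Set $R^2=|\Omega|/(\beta n)$ and
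$$\widehat F_n=\sup\{F(\nu',u):\mathsf H(\nu',\widehat\nu)\le R\}.$$
Markov's inequality gives (1). With the triangle inequality, it also gives $P_\mu\{\widehat F_n\le W(u,2R)\}\ge1-\beta$.

For the lower bound, take $0<c<1-2\beta$ and $\mathsf H(\mu,\nu)\le c/\sqrt n$. Then $\mathrm{TV}(\mu^{\otimes n},\nu^{\otimes n})\le c$. Any statistic and number $r$ admitted in (2) satisfy $P_\nu\{\widehat F_n\le r\}>\beta$. This event meets the coverage event, so $r\ge F(\nu,u)$. □

### A.3 Repairing local posteriors

**Lemma A.2.** Let $Y$ be binary. Suppose that functions $p_i:\mathcal X_i\to[0,1]$ satisfy
$$\mathbb Ep_i(X_i)=P(Y=1),\qquad |p_i(X_i)-P(Y=1\mid X_i)|\le\eta.$$
Then there is an $\Omega$-valued $X'$ with $P(X'\ne X)\le v\eta$, such that each $X_i'$ has the law of $X_i$ and $P(Y=1\mid X'_i)=p_i(X'_i)$.

*Proof.* The desired law of $(X_i',Y)$ is within total variation $\eta$ of the law of $(X_i,Y)$ and has the same label marginal. Conditionally on $Y$, move $X_i$ to $X_i'$ by a maximal coupling. Do this in each view. The resulting tuple lies in $\Omega$ because $\Omega$ is a product. □

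We apply this with $\eta=O(e^2)$ to sources supported on $S$ and within $O(e)$ of $\mu$. The repaired source has Hellinger distance $O(e)$ from $\mu$, and $\Delta$ changes by $O(E(e))$.

### A.4 Holes

Let $w$ be a hole with compressed value $z$, and let $\pi$ be the product of the marginals of $\mu$. Put $\nu=(1-\epsilon)\mu+\epsilon\pi$, and let $Y$ name the mixture component. Each view is independent of $Y$, so $\delta_\nu=0$.

Since $\mu(Z=z)>0$, we have $\nu(w\mid z)=O(\epsilon)$. Data processing to the event $\{X=w\}$ gives
$$\Delta_\nu\ge\epsilon\,\pi(z)\,\mathrm{KL}\big(\pi(\cdot\mid z)\,\|\,\nu(\cdot\mid z)\big)\ge\epsilon\Big[\pi(w)\log\frac1{\nu(w\mid z)}-\log2\Big].$$
Also $\mathsf H^2(\mu,\nu)\le2\epsilon$. Lemma A.1 yields $r_n(u)\gtrsim(\log n)/n$.

Now suppose that $S$ is exact and has no hole. Every joint cell is then a product of encoder fibers. A signed measure $\sigma$ on $S$ with zero one-view marginals gives $\sigma/\mu\in\ker A$. If a joint cell varied in two views, alternating signs on a $2\times2$ subarray would contradict exactness. Thus a nonsingleton joint cell $J$ varies in only one view $i$.

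Suppose that another joint cell has the same $Z_i$-value. Choose distinct $x,x'\in J$. In the other cell, choose $y,y'$ that differ only in view $i$, with $y_i=x_i$ and $y_i'=x_i'$. The measure $\mathbf 1_x-\mathbf 1_{x'}-\mathbf 1_y+\mathbf 1_{y'}$ again contradicts exactness.

Hence $J$ is itself a coarse cell split into singletons. Every state is then exact, and $d=\infty$. This proves both assertions about holes in Theorem 1.

### A.5 The zero-budget exponent

Let $A^\theta$ be the local map formed with weights $\mu_x(1+\theta_x)$. For small $e$, put
$$V(e)=\max\{Q(f):f\in[0,1]^S,\ \|\theta\|\le e,\ \|A^\theta f\|\le e^2\}.$$

**Lemma A.3.** If $d\ge1$, then $V(e)\asymp e^\gamma$ for a rational $\gamma\in[1,2]$. If $\gamma<2$, then $r_n(0)\asymp n^{-\gamma/2}$. If $\gamma=2$, then $r_n(0)\lesssim(\log n)/n$.

*Proof.* Feasible profiles have $\|Af\|\lesssim e$, so exactness gives $V(e)\lesssim e$. The profile $e^2\mathbf 1_x$, with $x$ in a nonsingleton joint cell, gives $V(e)\ge e^2$. By quantifier elimination, $V$ is semialgebraic. A positive semialgebraic function is asymptotic at $0^+$ to a constant times a rational power (Bochnak et al., 1998). This gives $\gamma$.

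If $\mathsf H(\mu,\nu)\le e$, then $|\nu_x-\mu_x|\le2e$ and $\nu(\Omega\setminus S)\le e^2$. For a task with at most $|\Omega|+2$ labels, conditioning on $S$ gives
$$\Delta_\nu\lesssim\sum_yQ(f_y)+E(e). \tag{A1}$$
Conditioning changes each local posterior by $O(e^2)$. When $\delta_\nu=0$, every $f_y$ is therefore feasible for $V(Ke)$, for a constant $K$. Hence $W(0,e)\lesssim V(Ke)+E(e)$.

Conversely, use a maximizer for $V(e)$ as a binary posterior under its perturbed source. Apply Lemma A.2 with $p_i$ equal to the coarse posterior. This gives $V(e)\lesssim W(0,Ke)+E(e)$. Lemma A.1 completes the proof. □

### A.6 A criterion for the slowest rate

Write $A^{(i)}$ for the rows of $A$ from view $i$. Given $q$, let $\lambda_i(x)$ be the mean of $q$ on the view-$i$ coarse cell containing $x$. Products of vectors are entrywise.

**Lemma A.4.** Let $d\ge1$. Then $\gamma=1$ if and only if there are a joint cell $J$ and vectors $q,g,\theta\in\mathbb R^S$ such that $g$ is nonconstant on $J$ and
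$$q\ge0,\qquad Aq=0,\qquad q|_J=0,\qquad A^{(i)}\big(g+\theta(q-\lambda_i)\big)=0\quad\text{for all }i. \tag{A2}$$

*Proof.* When $Aq=0$, the vector $q-\lambda_i$ has mean zero on each fine cell of view $i$. The view-$i$ rows of $A^{e\theta}(q+eg)$ therefore equal
$$eA^{(i)}\big(g+\theta(q-\lambda_i)\big)+O(e^2), \tag{A3}$$
uniformly for bounded $q,g,\theta$.

Given (A2), add a constant to make $g\ge0$. A fixed multiple of $q+eg$ is feasible for $V(Ke)$, for a constant $K$, and has $Q\gtrsim e$.

Conversely, let $\gamma=1$. Along a sequence $e\downarrow0$, maximizers $(f,e\theta)$ satisfy $\chi(f|_J)\gtrsim e$ for one fixed $J$. Exactness gives $\operatorname{osc}f|_J\lesssim e$. Hence $\max_Jf\lesssim e$ and $\operatorname{osc}f|_J\asymp e$.

Hoffman's bound gives $f=q+eg$, with $g$ bounded and $q$ satisfying the first three conditions of (A2). Pass to a convergent subsequence of $(q,g,\theta)$ and use (A3). The limit satisfies (A2) and has $\operatorname{osc}g|_J>0$. □

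## B PROOF OF THE UPPER BOUND

Let $\mathsf H(\mu,\nu)\le e$ and $\delta_\nu\le u$, and put $s=\sqrt{u+e^2}$. By (A1), it suffices to bound $\chi(f|_J)$ for one label profile $f$ and one joint cell $J$.

Consider a coarse cell of $S$ on which $f\le m$. Its fine posteriors under $\nu$ differ from the nominal means by $O(em+e^2)$. They are at most $m+O(e^2)$, so the budget bounds their oscillation by $O(\sqrt{u(m+e^2)})$. Each nominal row of this cell is therefore
$$O(\sqrt{um}+em+s^2). \tag{B1}$$

Follow SR's chain anchored at $J$. Set $T_0=S$, and let $T_{k+1}$ be the common zero set in $T_k$ of the cone
$$\{q\ge0:A_{T_k}q=0,\ q|_J=0\}.$$
If $T_k$ is exact, summing generators of the cone shows that $T_{k+1}$ either equals $T_k$ or is reached from it by an edge. Thus $T_k$ is exact for all $k<d$.

Put $b=\max_Jf$, $m_k=\max_{T_k}f$, and $\varepsilon_k=\sqrt{um_k}+em_k+s^2$. For $k<d$, equation (B1), exactness, and Hoffman's bound give
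$$\operatorname{osc}f|_J\lesssim\varepsilon_k,\qquad m_{k+1}\lesssim\varepsilon_k+b. \tag{B2}$$

Suppose first that $\varepsilon_k\le b$ for some $k$ with $k+1<d$. Then $s^2\le b$ and $m_{k+1}\lesssim b$. Applying (B2) at level $k+1$ gives
$$\chi(f|_J)\lesssim(ub+e^2b^2+s^4)/b\lesssim s^2.$$

Otherwise, $m_{k+1}\lesssim\varepsilon_k$ whenever $k+1<d$. Since $\varepsilon_k\le\varepsilon_0\lesssim s$, we obtain
$$\varepsilon_{k+1}\lesssim\sqrt{u\varepsilon_k}+s^2.$$
Induction, using $\sqrt u\le s$, gives $\varepsilon_k\lesssim u^{1-2^{-k}}s^{2^{-k}}+s^2$. At finite depth, it follows that
$$\chi(f|_J)\lesssim\varepsilon_{d-1}\lesssim u^{1-2^{1-d}}(u+e^2)^{2^{-d}}+s^2.$$

At infinite depth, the chain is stationary by $k=|S|$. In the second case we then have $m_k\lesssim\sqrt{um_k}+em_k+s^2$. For small $e$, this forces $\chi(f|_J)\le m_k\lesssim s^2$.

Sum over cells and labels, and apply Lemma A.1 with $e\asymp n^{-1/2}$. Since $u+1/n\lesssim\Psi_d(u,n)$, Theorem 1 follows. □

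## C LOWER BOUNDS FOR TWO VIEWS

### C.1 Known-source witnesses

Let $1\le d(T)=k<\infty$. There are a joint cell $J\subseteq T$ and, for all small $t$, profiles $h\in[0,1]^T$ with
$$L_T(h)\lesssim t^{2^k},\qquad\chi(h|_J)\gtrsim t^{2^k-1}. \tag{C1}$$

We recall the construction from SR's Appendix A.4. At the end of a shortest failure chain, take a positive kernel vector that is nonconstant on some $J$. To pass back along an edge with witness $q$, extend $h$ by zero and replace it by $q+\epsilon h$. This multiplies $\chi(h|_J)$ and the old local terms by $\epsilon$. Each additional coarse cell has positive $q$-mean and contributes $O(\epsilon^2)$. Use $\epsilon=t,t^2,\dots,t^{2^{k-1}}$ in turn, and rescale.

With $T=S$, the posterior $h/2$ gives $r_n(u)\ge F(\mu,u)\gtrsim u^{1-2^{-d}}$. Together with Section A.4, this proves the finite-depth lower bound for $u\ge1/n$.

At infinite depth, take the posterior $1/2+t\mathbf 1_x$ with $x$ in a nonsingleton joint cell. It gives $F(\mu,u)\gtrsim u$, and the hole supplies the other term. It remains to treat finite depth with $u\le1/n$.

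### C.2 Depth at least two

Choose $q\in[0,1]^S\cap\ker A$ whose zero set $U$ has depth $d-1$. Put $N=2^{d-1}$, and take $h,J$ from (C1) for $U$.

A coarse cell has zero $q$-mean exactly when it lies in $U$. Let $U'=\{x:\lambda_1(x)\lambda_2(x)=0\}$ be the union of these cells. We have $J\subseteq U'$, since otherwise the indicator of an atom of $J$ would contradict exactness of $U$.

For $x\in U'$, set $\rho_x=\max\{\lambda_1(x),\lambda_2(x)\}$ if this is positive, and $\rho_x=1$ otherwise. Start with source $\mu$ and binary posterior $q$. At each $x\in U'$, add mass $e\mu_xh_x/\rho_x$ carrying posterior $\rho_x$. Normalize. The source has changed by $O(e)$ and still has support $S$.

Consider a coarse cell with $q$-mean $\lambda>0$. There are only two views, so each of its atoms in $U'$ has $\rho_x=\lambda$. All its fine posteriors remain exactly $\lambda$.

In a coarse cell $C\subseteq U$, a fine cell $D$ has posterior $e\langle h\rangle_D(1+O(e))$. Each atom of $J$ has posterior $eh_x+O(e^2)$.

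Apply Lemma A.2, keeping the posteriors of the positive cells. In each $C\subseteq U$, prescribe the fine posteriors $\kappa_Ce\langle h\rangle_D$, where $\kappa_C=1+O(e)$ preserves the label mass of $C$. These corrections are $O(e^2)$. For some $c>0$, the repaired law satisfies
$$\mathsf H(\mu,\nu)\lesssim e,\qquad\delta_\nu\lesssim eL_U(h)\lesssim et^N,\qquad\Delta_\nu\ge cet^{N-1}-O(E(e)).$$

For $0<u\le1/n$, take $e=c_1/\sqrt n$ and $t=c_2(u/e)^{1/N}$ with small constants $c_1,c_2$. Lemma A.1 gives
$$u^{1-2^{1-d}}n^{-2^{-d}}\lesssim r_n(u)+(\log n)/n.$$
Section A.4 gives $(\log n)/n\lesssim r_n(u)$, including at $u=0$. This proves (4) for $2\le d<\infty$.

### C.3 Depth one

It suffices to solve (A2), since then $r_n(u)\ge r_n(0)\asymp n^{-1/2}$. Choose $q\ge0$ in $\ker A$ with nonexact zero set $U$. Take $h\in\ker A_U$ that is nonconstant on a joint cell $J\subseteq U$. Let $a_i$ be the constant value of $\lambda_i$ on $J$.

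Suppose that vectors $h_i\in\ker A^{(i)}$ agree wherever $\lambda_1=\lambda_2$. Set $\theta=(h_1-h_2)/(\lambda_2-\lambda_1)$ where the denominator is nonzero, and $\theta=0$ elsewhere. Then $g=h_1-\theta(q-\lambda_1)$ satisfies
$$g+\theta(q-\lambda_i)=h_i\qquad(i=1,2). \tag{C2}$$
This solves (A2). We need $g$ to be nonconstant on $J$.

*Case 1: some $a_i=0$.* Let $h_j=h$ on $\{\lambda_j=0\}$ and $h_j=0$ elsewhere, for $j=1,2$. These vectors meet the requirements above. Equation (C2) gives $g=h$ on $J$.

*Case 2: $a_1=a_2>0$.* For $x\in J$, the vectors $\theta=\mathbf 1_x$ and $g=a_1\mathbf 1_x$ solve (A2) directly.

*Case 3: $a_1,a_2$ are positive and distinct.* Regard each atom as an arc from its view-1 fine cell to its view-2 fine cell. Contract all fine cells whose $q$-mean differs from $a_1$ into one vertex $*$.

The signed flow $\mu_x(q_x-a_1)$ is conserved at every other vertex, and hence also at $*$. It is nonzero on each arc of $J$. Fix $x\in J$. This arc is not a bridge, so it lies on a simple cycle of the underlying multigraph. Let $\sigma\in\{0,\pm1\}^S$ be the unit circulation around that cycle with $\sigma_x=1$.

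Every arc of $J$ points from another vertex into $*$. The cycle enters $*$ only once, so $\sigma_{x'}\le0$ for every other $x'\in J$. Put
$$h_i=(\sigma/\mu)\,\mathbf 1\{\lambda_i=a_1\}.$$
Conservation makes every view-$i$ fine mean of $h_i$ zero, and $h_1=h_2$ wherever $\lambda_1=\lambda_2$. On $J$, equation (C2) gives $g=a_2(\sigma/\mu)/(a_2-a_1)$, which is nonconstant. This completes Theorem 2. □

## D THE THREE-VIEW CONSTRUCTION

### D.1 Rank-one instances

An instance consists of a subspace $\mathcal L\subseteq\mathbb R^{2\times k}$ given by integer equations, an integer linear form $y$, and a partition of the columns into blocks. Let $\mathcal R$ contain the matrices in which every block has rank at most one. Let $\mathcal R_+\subseteq\mathcal R$ contain those in which the columns of each block are real multiples of one nonnegative vector. Define
$$\psi(t)=\max\{|y(z)|:z\in\mathcal R,\ \|z\|\le1,\ \operatorname{dist}(z,\mathcal L)\le t\}.$$
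Define $\psi_+$ in the same way using $\mathcal R_+$.

**Lemma D.1 (realization).** From an instance one can construct in polynomial time a rational three-view source of depth one such that, for a constant $K$ and small $e$,
$$V(e)\lesssim e\psi(e)+e^2,\qquad V(Ke)\gtrsim e\psi_+(e). \tag{D1}$$
The number of atoms is linear in $k$ plus the total bit length of the nonzero coefficients.

Sections D.2–D.4 prove the lemma. We use unnormalized weights, since normalization does not affect conditional means.

### D.2 Checks and linear equations

Begin with a set of weighted core atoms. A **check** is a nonempty set of core atoms, together with a view and a color. Checks in the same view must be disjoint.

Add a unit-weight port $p_D$ for each check $D$, and a unit-weight anchor $o_c$ for each color $c$. View $i$ has the following coarse cells.

1. Each of its checks $D$ gives the cell $D\cup\{p_D\}$, with fine cells $D$ and $\{p_D\}$.
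2. Each color $c$ gives a cell split into singletons. It consists of $o_c$ and the ports of the color-$c$ checks of view $i-1$, with views read modulo three.
3. Every remaining atom forms its own cell.

For a profile $f$, write $\ell_c=f(o_c)$. At weights $w$ near the nominal weights, consider the quantities
$$f(p_D)-\ell_c,\qquad\sum_{x\in D}w_x(f_x-\ell_c)\qquad(D\text{ a check of color }c). \tag{D2}$$
These quantities and the local rows are linear combinations of each other, with bounded coefficients. This remains true after merging two coarse cells of the first type that have the same view and color.

Checks can impose homogeneous integer equations. Fix $j\in\{1,2\}$, used both as a view and as a color, and put $\alpha_x=w_x(f_x-\ell_j)$. The unknowns are the values $\alpha_x$ at given atoms that have no view-$j$ check yet.

First add atoms for the needed multiples $2\alpha_x,4\alpha_x,\dots$, with their doubling equations. All coefficients can then be taken in $\{0,\pm1,\pm2\}$. To each unknown $x_0$, attach a path of new atoms $x_1,x_2,\dots$. Make consecutive atoms into checks of color $j$, in views $j,3-j,j,\dots$. These checks impose $\alpha_{x_r}=(-1)^r\alpha_{x_0}$.

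Each equation becomes a view-3 check of color $j$. It consists of path atoms $x_r$, $r\ge1$, with the required signs, and no path atom is used twice. A new atom carrying $\pm2^b$ times an original unknown receives weight $2^{b+2}$. The construction has two properties.

(a) Each prescribed equation is a fixed linear combination of check equations.

(b) Suppose the original unknowns satisfy $|\alpha_x|\le3$ and obey the prescribed equations up to $\eta$. Then the new atoms can be given values within $3/4$ of $\ell_j$ so that their checks hold up to $\eta$.

### D.3 The source

Use colors $0,1,2$ and one further color for each block. Start with the following pairs $(x^+,x^-)$ of unit-weight core atoms.

| Pair | Checks in view 3 |
|---|---|
| Data pair $P_a$, for each column $a$ | Two singletons, colored by the block of $a$ |
| Transfer pair $P'_a$, for each column $a$ | Two singletons of color 0 |
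| Target pair $J$ | One two-atom check of color 0 |
| Midpoint pair | Two singletons, of colors 0 and 2 |

The midpoint pair also forms a view-1 check of color 1. For any other pair $P$, and $j=1,2$, define
$$s_j(P)=w_{x^+}(f_{x^+}-\ell_j)-w_{x^-}(f_{x^-}-\ell_j).$$
Let $z$ be the matrix with columns $(s_1(P_a),-2s_1(P'_a))$. Use Section D.2, once for each $j$, to impose
$$\begin{aligned}j=1:&\quad z\in\mathcal L,\qquad2s_1(J)=y(z);\\ j=2:&\quad s_2(P'_a)=s_2(P_a)\ \text{ for all }a,\qquad s_2(J)=0.\end{aligned} \tag{D3}$$
Finally, in each of views 1 and 2, merge the two coarse cells that meet $J$.

The pair $J$ is the only nonsingleton joint cell. Indeed, each port is alone in one view, and anchors share coarse cells only with ports. In view 3, an atom from the table shares its coarse cell with no other core atom, except within $J$. Two of the remaining core atoms share a coarse cell in view 1 or 2 only as path neighbors, or as the two neighbors of $J$ in a merged cell. No two of them do so in both views.

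The atoms of $J$ lie in different fine cells of view 1. Raw tuples therefore distinguish all atoms, and the partitions define a source on the product of the three fine-cell alphabets.

### D.4 Proof of the realization bounds

*Upper bound.* Let $f$ be feasible for $V(e)$, with perturbed weights $w$. The quantities (D2) are $O(e^2)$, so (D3) holds up to $O(e^2)$. For each pair, write $m=w_{x^+}-w_{x^-}=O(e)$.

A data or transfer pair of color $c$ has $s_j=m(\ell_c-\ell_j)+O(e^2)$. The midpoint pair gives
$$\ell_0-2\ell_1+\ell_2=O(e). \tag{D4}$$
Hence $s_2(P'_a)=2s_1(P'_a)+O(e^2)$. By (D3), column $a$ of $z$ equals
$$m_a(\ell_c-\ell_1,\ \ell_2-\ell_c)+O(e^2),$$
where $m_a$ belongs to $P_a$ and $c$ is its block color. Thus $z$ has norm $O(e)$ and lies within $O(e^2)$ of both $\mathcal R$ and $\mathcal L$. Rescaling gives $|y(z)|\lesssim e\psi(e)+e^2$.

On $J$, put $\omega=f_{x^+}-f_{x^-}$. Its view-3 check gives $f_{x^-}=\ell_0+O(|\omega|+e^2)$. Direct expansion and (D4) yield
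$$2s_1(J)-s_2(J)=w_{x^+}\omega+m(f_{x^-}-2\ell_1+\ell_2)=w_{x^+}\omega+O(e|\omega|+e^2).$$
The left side is $y(z)+O(e^2)$. Therefore $Q(f)\le|\omega|\lesssim e\psi(e)+e^2$.

At the nominal weights, all $m$ vanish. For $f\in\ker A$, the same equations give $z=0$ and $\omega=0$. The root is exact.

*Lower bound.* Choose $z^*\in\mathcal R_+$ with
$$\|z^*\|\le e,\qquad\operatorname{dist}(z^*,\mathcal L)\le e^2,\qquad y^*:=y(z^*)=e\psi_+(e).$$
Write the columns of block $c$ as $m_a(\xi_c,1-\xi_c)$, with $0\le\xi_c\le1$ and $|m_a|\le2e$. Set $\ell_j=j$ for $j=0,1,2$, and $\ell_c=1+\xi_c$ for block colors.

Ports and anchors take the values of their colors. Data, transfer, and midpoint atoms take the values of their view-3 colors. The target atoms $x^\pm$ take the values $\pm y^*/2$. Change only the weights of the atoms $x^+$, adding $m_a$ in $P_a$, $z^*_{2a}/2$ in $P'_a$, and $y^*/2$ in $J$.

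Substitution gives
$$z=z^*,\qquad s_2(P_a)=s_2(P'_a)=-z^*_{2a},\qquad s_j(J)=(1-j/2)y^*+O(e^2).$$
Thus (D3), the checks in the table, and the midpoint check all hold up to $O(e^2)$. The original unknowns have $|\alpha_x|\le2+O(e)$, so property (b) fills in the other atoms.

Add $y^*/2$ to every value and divide by 3. The result lies in $[0,1]^S$, is feasible for $V(Ke)$, and has $Q=y^*/3$. This proves (D1).

*Depth.* With $z^*=0$, the same assignment is a nonnegative vector in $\ker A$ that vanishes on $J$. The view-1 and view-2 coarse cells of $J$ contain positive ports, so its zero set retains neither cell. The remaining rows depend on $J$ only through its mean. That zero set is nonexact, and $d=1$. □

### D.5 Every rational exponent

Fix $0\le p<k$ and use one block. Let $\mathcal L$ consist of the matrices
$$\begin{pmatrix}\zeta_0&\zeta_1&\cdots&\zeta_{k-1}\\ \zeta_1&\zeta_2&\cdots&\zeta_k\end{pmatrix}\quad\text{with }\zeta_k=0,$$
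and let $y$ read the top-row entry in the position of $\zeta_p$. For $0<t\le1$, the choice $\zeta_j=t^{j/k}$ gives $\psi_+(t)\ge t^{p/k}$.

Conversely, suppose that $z\in\mathcal R$ has norm at most one and lies within $t$ of a matrix in $\mathcal L$. Its columns are multiples of some $(a,b)$ with $\max\{|a|,|b|\}=1$. Hence $|a\zeta_{j+1}-b\zeta_j|\le2t$ for every $j<k$.

If $|b|=1$, backward induction from $\zeta_k=0$ gives $\zeta_j=O(t)$ for all $j$. Otherwise, take $a=1$. Then $\zeta_j=b^j\zeta_0+O(t)$, so $b^k\zeta_0=O(t)$ and
$$|b^p\zeta_0|\le2^{1-p/k}|b^k\zeta_0|^{p/k}\lesssim t^{p/k}.$$
Thus $\psi(t)\lesssim t^{p/k}$, and Lemma D.1 gives $\gamma=1+p/k$ with $O(k)$ atoms. Lemma A.3 proves (5). The first assertion of Theorem 3 follows from Lemma A.3 and Theorem 1. □

### D.6 Completeness for the existential theory of the reals

By Lemmas A.3 and A.4, the statement $r_n(0)\asymp n^{-1/2}$ is equivalent to an existential sentence of polynomial size. This proves membership.

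For hardness, we use the following result of Schaefer (2013). It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two in $x_1,\dots,x_r$ have a common zero in the closed unit ball.

Homogenize the polynomials with a variable $x_0$, and add the equation $x_0^2=x_1^2+\dots+x_{r+1}^2$. The new system has a nonzero real solution exactly when the original instance is positive. Change coordinates to $\xi_0=x_0$ and $\xi_i=x_i+x_0$. A positive instance now has a nonzero nonnegative solution.

Replace each product $\xi_i\xi_j$ by the entry $M_{ij}$ of a symmetric matrix. Form one block from each pair of rows of $M$. Let $\mathcal L$ impose the linearized equations and the equalities between repeated entries. Take $y=\operatorname{tr}M$.

For a positive instance, $M=\xi\xi^\top$ gives a point of $\mathcal R_+\cap\mathcal L$ with positive trace. Hence $\psi_+$ is bounded below, $\gamma=1$, and $r_n(0)\asymp n^{-1/2}$.

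For a negative instance, any point of $\mathcal R\cap\mathcal L$ comes from a symmetric matrix with pairwise dependent rows. Such a matrix is $\pm\xi\xi^\top$ for a solution $\xi$, so it is zero. Compactness of the unit sphere in the closed cone $\mathcal R$ gives $\|z\|\lesssim\operatorname{dist}(z,\mathcal L)$ on $\mathcal R$.

Thus $\psi(t)\lesssim t$ and $\gamma=2$. The source has depth one and therefore has a hole. Lemma A.3 and Theorem 1 give $r_n(0)\asymp(\log n)/n$. This proves Theorem 4. □
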